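# Whittle's Index Policy under Imperfect Sensing: A Constant-Factor Throughput Guarantee for Positively Correlated Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—A user senses $M$ of $N$ independent two-state Markov channels in each slot. The detector makes errors, and the user observes only whether a transmission is acknowledged. No closed form is known for Whittle's index in this model. We prove that, for irreducible channels with $p_{11}\ge p_{01}$, Whittle's index policy earns at least an absolute constant fraction of the optimal long-run throughput. The constant, $10^{-4}$, does not depend on $N$, $M$, the bandwidths, the transition probabilities or the false alarm probabilities, which may be arbitrarily close to one. Indexability is not assumed: the bound holds for every choice of a subsidy that makes the two actions equally good. In contrast, the index policy designed for error-free sensing has no such guarantee at any fixed positive false alarm probability.

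**Index Terms**—Opportunistic access, imperfect sensing, restless multi-armed bandit, Whittle's index policy, approximation factor.

## I. INTRODUCTION

We study opportunistic access to $N$ independent Gilbert–Elliott channels whose statistics may differ. In each slot a user senses $M$ channels and transmits on those that appear good. A good channel may be mistaken for a bad one, so a missing acknowledgment (ACK) does not reveal the channel state. The goal is to maximize throughput. This is the model of Liu and Zhao [1], [2], with the imperfect detector of Liu, Zhao and Krishnamachari [3].

### A. Restless Multi-armed Bandit Problem

The problem is a restless bandit, and the standard heuristic for it is Whittle's index policy [4]. For error-free sensing, Liu and Zhao [1], [2] and Le Ny, Dahleh and Feron [5] proved indexability and computed the index. For identical channels with $p_{11}\ge p_{01}$, the policy is myopic and optimal [6], [7]. For non-identical channels, the evidence in [1], [2] is numerical. Asymptotic optimality has been proved in large-system limits under stability or recurrence conditions [8], [9].

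The closest result to ours is due to Guha, Munagala and Shi [10]. For error-free sensing of positively correlated channels, they showed that a *thresholded modification* of Whittle's policy earns half of the optimal throughput. They also showed that the myopic policy can lose a factor of order $N$. Indexability alone gives no guarantee for general restless bandits [10], [11].

Less is known under sensing errors. The myopic policy is optimal for two identical channels when false alarms are sufficiently rare [3]. Indexability has been proved under parameter restrictions, and approximate indices have been proposed [12], [13]; see [14] for a survey. We know of no published worst-case guarantee for Whittle's policy on non-identical channels with sensing errors.

### B. Contribution

**A guarantee uniform in the error rates.** For irreducible, positively correlated channels with ACK feedback, we prove that the unmodified Whittle policy earns a constant fraction of Whittle's upper bound on throughput. The constant is small. The result rules out unbounded loss, but does not establish near-optimality.

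**Analysis without a closed form.** We use only the convexity of the single-arm value function. Above the stationary belief, we show that the index is unique and monotone. Below it, we prove two-sided estimates. These facts suffice, so indexability need not be decided.

**Control of preemption.** Exploring a channel pays only if the discovery is later used. Whittle's policy may abandon a discovery to explore another channel, and then abandon that one too. We show that at each price level at most $M$ discoveries are outstanding. The preempting channels can therefore compensate all the waiting ones.

The use of single-arm value functions as potentials, and the balance between busy and idle slots, follow [10]. The price attached to a discovery is adapted from Weber's prevailing charge [15].

## II. PROBLEM FORMULATION

Let $1\le M<N$. Channel $i$ has bandwidth $B_i>0$, false alarm probability $\epsilon_i\in[0,1)$, and transition probabilities satisfying

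$$0<p_{01}^{(i)}\le p_{11}^{(i)}<1. \tag{1}$$

If a sensed channel is good (state 1), then with probability $1-\epsilon_i$, independently of everything else, the user collects $B_i$ and receives an ACK. In all other cases, including a transmission on a bad channel, there is no reward and no ACK. ACKs are the only observations.

### A. Restless Multi-armed Bandit Formulation

For a single channel we drop $i$ and write

$$a=p_{01},\quad p=p_{11},\quad b=1-p,\quad \delta=a+b,\quad \rho=1-\delta,\quad \omega_o=a/\delta,$$

$$\gamma=1-\epsilon,\qquad r=\gamma B,\qquad \eta=\delta+\gamma\rho .$$

Note that $\gamma\le\eta\le1$. The belief $\omega$ is the conditional probability that the channel is good. If the channel is not sensed, the next belief is

$$\mathcal T(\omega)=a+\rho\omega=\omega+\delta(\omega_o-\omega).$$

If it is sensed, the expected reward is $\omega r$, and the next belief is

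$$\omega'=\begin{cases}p&\text{with probability }\gamma\omega,\\[1mm] \varphi(\omega)=\mathcal T\!\left(\dfrac{(1-\gamma)\omega}{1-\gamma\omega}\right)&\text{otherwise.}\end{cases}$$

We have $\mathbb E\omega'=\mathcal T(\omega)$, so the mean belief tends to $\omega_o$ under every policy. From slot 1 onward, all beliefs lie in $[a,p]$.

The throughput of a policy is the limit inferior of its expected average reward. Let $J^*$ be the optimal throughput. Initial beliefs are arbitrary.

### B. Value Function

A subsidy $m\ge0$ for passivity is equivalent to a price $m$ for sensing. A *solution at price $m$* is a number $h$ and a convex function $V:[0,1]\to\mathbb R$ such that

$$h+V(\omega)=\max\{V(\mathcal T\omega),\ \omega r-m+\mathbb EV(\omega')\}. \tag{2}$$

Since $V$ is bounded, $h=h(m)$ is the optimal average profit of the arm. It is therefore unique, nonnegative and nonincreasing in $m$.

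Define the value of information and the advantage of sensing by

$$\Delta(\omega)=\mathbb EV(\omega')-V(\mathcal T\omega)\ge0,\qquad A(\omega)=\omega r-m+\Delta(\omega).$$

Equation (2) becomes

$$A(\omega)^+=h+V(\omega)-V(\mathcal T\omega). \tag{3}$$

Summing (2) over channels and slots gives Whittle's upper bound

$$J^*\le\bar J:=\inf_{m\ge0}\Big\{Mm+\sum_ih_i(m)\Big\}. \tag{4}$$

### C. Whittle's Index Policy

**Definition 1:** A *Whittle index* is any function $W$ such that, for each $\omega$, some solution at price $W(\omega)$ has $A(\omega)=0$.

**Definition 2:** *Whittle's index policy* senses $M$ channels with the largest indices, breaking ties arbitrarily. Its throughput is $J_W$.

Solutions and indices exist by a vanishing-discount argument. For $m\in[0,r]$, the discounted value function $V_\beta$ is convex [17] and nonnegative, with $V_\beta(0)=\beta V_\beta(a)$ and $V_\beta(1)=r-m+\beta V_\beta(p)$. Its slopes on $[a,p]$ thus lie in $[0,r/b]$. Its values there determine all its other values through the Bellman equation. By the Arzelà–Ascoli theorem, whenever $\beta\uparrow1$ and $m_\beta\to m$, a subsequence of $\big((1-\beta)V_\beta(a),\,V_\beta-V_\beta(a)\big)$ converges to a solution at $m$. For $m\ge r$, the pair $(0,0)$ is a solution.

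At a fixed $\omega$, the discounted advantage is continuous in $m$, nonnegative at $m=0$ and nonpositive at $m=r$. It has a zero $m_\beta$, and every limit point of these zeros satisfies Definition 1. The definition therefore includes every limit of discounted Whittle indices, and in particular the average-reward index of [2] when $\epsilon=0$.

## III. PERFORMANCE OF WHITTLE'S INDEX POLICY

We first state the results. For $\rho>0$ and $\omega\in[\omega_o,p]$, start at $\omega(0)=\omega$ and sense in every slot until the first time $\tau$ with $\omega(\tau)<\omega$. On $[\omega_o,p]$, the difference $y-\varphi(y)$ is bounded away from zero, and an ACK is missing with probability at least $b$. Hence $\mathbb E\tau<\infty$. Define the Gittins ratio [16]

$$G(\omega)=\frac{r\,\mathbb E\sum_{t<\tau}\omega(t)}{\mathbb E\tau}\ \ge\ \omega r .$$

**Theorem 1:** Assume (1) and $\rho>0$. Every Whittle index satisfies $\omega r\le W(\omega)\le r$, and the following.

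*Case 1: $\omega_o\le\omega\le p$.* Then $W(\omega)=G(\omega)$ and $h(W(\omega))=0$. Moreover, $W$ is nondecreasing on this interval.

*Case 2: $a\le\omega<\omega_o$.* Let $\sigma=h(W(\omega))/a$. Then

$$W(\omega)\ge\frac{\gamma p\sigma(\omega-a)^2}{4\omega_o}, \tag{5}$$

and, if $\omega<\omega_o/2$,

$$W(\omega)\le2\omega r+\frac{2\gamma\sigma\omega(a+2\omega)}{\omega_o-2\omega}. \tag{6}$$

**Theorem 2:** For independent channels satisfying (1), arbitrary $\epsilon_i\in[0,1)$, and any Whittle indices,

$$J_W\ \ge\ 10^{-4}\,\bar J\ \ge\ 10^{-4}J^* .$$

For each channel put $w=r\min\{1,\omega_o\eta/\delta\}$.

**Corollary 1:** Under the same assumptions, $J_W$ and $J^*$ are within absolute constant factors of

$$\hat J=\inf_{m\ge0}\Big\{Mm+\sum_{i:\,w_i>m}r_i\omega_o^{(i)}\Big\}.$$

A channel with $\rho=0$ has constant belief $\omega_o$, index $\omega_or$, and $h(m)=(\omega_or-m)^+$. For such a channel we take the potential $Q$ below to be zero, and the bounds we use are immediate. Formulas involving slopes assume $\rho>0$.

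### A. Consequences of Convexity

Fix a solution at $m\in[0,r]$ and put $\sigma=h/a$. Let $s(x,y)$ be the slope of the chord of $V$ over $[x,y]$. For $0<y<1$, set

$$s^-(y)=s(\varphi(y),\mathcal Ty),\qquad s^+(y)=s(\mathcal Ty,p),\qquad D(y)=s^+(y)-s^-(y).$$

Since $(1-\gamma y)(\mathcal Ty-\varphi(y))=\gamma y(p-\mathcal Ty)$ and $p-\mathcal Ty=\rho(1-y)$,

$$\Delta(y)=\gamma\rho\,y(1-y)D(y). \tag{7}$$

**Lemma 1:**

(a) Every chord within $[a,p]$ has slope in $[\sigma,(r-m-h)/b]$. Consequently $h\le(r-m)\omega_o$, $\delta\sigma\le r$ and $m+h\le r$.

(b) For $0<y\le p$, we have $\Delta(y)\le m(1-y)$, that is, $\gamma\rho D(y)\le m/y$.

(c) For $0<z\le y<\omega_o$,

$$s^-(y)\le\frac{\sigma\omega_o}{\omega_o-\mathcal Ty},\qquad \gamma\rho D(z)\le\frac my+\frac{\gamma\sigma\,\mathcal Ty}{\omega_o-y}.$$

*Proof:* (a) We have $A(0)=-m$ and $A(1)=r-m$. By (3), $s(0,a)=\sigma$ and $s(p,1)=(r-m-h)/b$. Convexity gives the claims.

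(b) If $y\le\omega_o$, convexity gives $V(\mathcal Ty)-V(y)\ge\sigma\delta(\omega_o-y)$. Hence $A(y)^+\le hy/\omega_o\le(r-m)y$. If $y>\omega_o$, then (a) and $b=\delta(1-\omega_o)$ give

$$A(y)^+\le h+(r-m-h)\frac{y-\omega_o}{1-\omega_o}\le(r-m)y .$$

In both cases $\Delta(y)=A(y)+m-yr\le m(1-y)$.

(c) For $x<\omega_o$, (3) gives $s(x,\mathcal Tx)\le\sigma\omega_o/(\omega_o-x)$. Taking $x=\mathcal Ty$ proves the first bound. For the second, note that

$$D(z)\le s^+(y)-\sigma=D(y)+s^-(y)-\sigma,$$

and use (b), the first bound, and $\omega_o-\mathcal Ty=\rho(\omega_o-y)$. ∎

**Lemma 2:** We have $h(m)=0$ for $m\ge w$, and $h(m)\ge\frac78r\omega_o$ for $m\le w/800$.

*Proof:* Suppose $h>0$. Then $m<r$, and $A(\omega_o)=h>0$ by (3). By (7) and Lemma 1(a), $\Delta(\omega_o)\le\gamma\rho\omega_or/\delta$. Thus $m<r\omega_o\eta/\delta$, which proves the first claim.

Let $m\le w/800$. If $\eta\le100\delta$, sensing in every slot earns $r\omega_o-m\ge\frac78r\omega_o$.

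Otherwise $\gamma\rho^2=(\eta-\delta)(1-\delta)\ge0.98\eta$. Sense exactly when $\omega\ge z:=\omega_o/20$. The average reward is at least $r(\omega_o-z)$. It remains to bound the frequency of sensing.

A sensing step has conditional variance at least $\gamma\rho^2\omega(1-\omega)^2$. The long-run average of the conditional variances is $1-\rho^2$ times the average of $\mathbb E(\omega-\omega_o)^2$, so it is at most $2\delta\omega_o$. Since $1\le(1-\omega)^2+2\omega$, the frequency of sensing is at most

$$\frac{2\delta\omega_o}{\gamma\rho^2z}+2\omega_o\le\frac{41\delta}{\eta}+2\omega_o .$$

Therefore $h\ge r\omega_o(1-1/20-43/800)\ge\frac78r\omega_o$. ∎

### B. Proof of Theorem 1

Let $m=W(\omega)$, and take a solution with $A(\omega)=0$. Since $\Delta\ge0$, we have $m\ge\omega r$. If $m>r$, then $h=0$, and (3) gives $s(0,a)=s(p,1)=0$. This forces $\Delta=0$ and $A(\omega)<0$. Hence $m\le r$.

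*Case 1.* For any solution at any price $m$, and any $y\in[\omega_o,p]$, summing (2) up to the stopping time defining $G(y)$ gives

$$V(y)-\mathbb EV(\omega(\tau))\ge(G(y)-m-h)\,\mathbb E\tau. \tag{8}$$

Equality holds if $A\ge0$ on $[y,p]$.

For our solution, $h+V(\omega)-V(\mathcal T\omega)=0$, and $V$ is nondecreasing on $[a,p]$. Thus $h=0$ and $V(\omega)=V(\mathcal T\omega)$. It follows that $V$ is constant on $[a,\omega]$. For $\omega>\omega_o$ this is convexity. For $\omega=\omega_o$, use $V(x)\ge V(\mathcal Tx)$ and $\mathcal T^kx\to\omega_o$. Normalize the constant to zero.

Suppose $A(y)<0$ for some $y\in(\omega,p]$. The same argument shows that $V=0$ on $[a,y]$. Then

$$A(y)=yr-m+\gamma yV(p)\ge A(\omega)=0,$$

a contradiction. So (8) is an equality at $\omega$, and $m=G(\omega)$. For $y\in[\omega_o,\omega]$, the left side of (8) is zero, so $G(y)\le m$. This proves monotonicity.

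*Case 2.* By (7), $m-\omega r\le\omega\gamma\rho D(\omega)$. Lemma 1(c) with $y=2\omega$ now gives (6).

For (5), assume $\omega>a$ and put $y=(\omega-a)/2$, so that $\mathcal Ty\le\omega-y$. Since $A(\omega)=0$,

$$s(\omega,p)\ge s(\omega,\mathcal T\omega)=\frac{\sigma\omega_o}{\omega_o-\omega}.$$

By Lemma 1(b), convexity and Lemma 1(c),

$$\begin{aligned}
m\ge\Delta(y)&=\gamma y\,[V(p)-V(\mathcal Ty)-s^-(y)(p-\mathcal Ty)]\\
&\ge\gamma y(p-\omega)\Big[\frac{\sigma\omega_o}{\omega_o-\omega}-\frac{\sigma\omega_o}{\omega_o-\mathcal Ty}\Big]\\
&\ge\gamma\sigma y^2\,\frac{p-\omega}{\omega_o-\omega}\ \ge\ \frac{\gamma p\sigma y^2}{\omega_o}.\qquad\blacksquare
\end{aligned}$$

### C. The Value of a Discovery

Take a solution at price $\mu\in[0,r]$, with $\sigma=h/a$, and let $k=r/(\gamma\rho)$. On $[a,p]$ define

$$U(\omega)=V(\omega)-V(\omega_o)-k(\omega-a),\qquad Q(\omega)=U(\omega)^++\frac hb(\omega-\omega_o)^+ .$$

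The potential $Q$ is nonnegative, is bounded uniformly in $\mu$, and vanishes on $[a,\omega_o]$. We will use

$$\gamma\omega U(p)=\gamma\omega\,(V(p)-V(\omega_o))-\omega r. \tag{9}$$

The next lemma bounds the loss of potential caused by waiting and the gain caused by sensing.

**Lemma 3:**

(a) If $Q(\omega)=0$, then $Q(\mathcal T\omega)=0$.

(b) If $Q(\omega)>0$, then $\mu\le W(\omega)$, and

$$Q(\omega)-Q(\mathcal T\omega)\le W(\omega)-\mu,\qquad \mathbb EQ(\omega')-Q(\omega)\ge\mu-2\omega r .$$

(c) If $\omega\ge\omega_o$ and $A(\omega)=0$, then $\mathbb EQ(\omega')\ge\mu-2\omega r$.

(d) If $\omega<\omega_o$, then $\mathbb EQ(\omega')\ge\gamma\rho\sigma\omega-\omega r$. If also $A(\omega)=0$, then

$$\mathbb EQ(\omega')\ge\mu-5\omega r+\tfrac12\gamma\rho\sigma\omega .$$

*Proof:* (a) This is clear for $\omega\le\omega_o$. Otherwise $h=0$, and the convex function $U$ is nonpositive at both ends of $[\omega_o,\omega]$.

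(b) Here $\omega>\omega_o$, and either $h>0$ or $V(\omega)>V(\omega_o)$. By (3) and convexity, $A>0$ on $[\omega,p]$. Thus (8) is an equality at $\omega$.

Write $G=G(\omega)=W(\omega)$ and $s_1=s(\varphi(\omega),\omega)$. We have $\omega(\tau)\in[\varphi(\omega),\omega)$. Summing the drift of the belief gives

$$\omega-\mathbb E\omega(\tau)=\delta(G/r-\omega_o)\,\mathbb E\tau .$$

Consequently

$$G-\mu\ge h+s_1\delta(G/r-\omega_o)\ge h. \tag{10}$$

Under either action, the second term of $Q$ falls in expectation by at most $h\delta(\omega-\omega_o)/b\le h$. There are two cases for the first term.

*Suppose $U(\omega)\le0$.* The waiting bound follows from (10). Also $h>0$, so

$$h=A(\omega_o)\le\omega_or-\mu+\gamma\omega_o(V(p)-V(\omega_o))\le2\omega r-\mu+\gamma\omega U(p),$$

by (9). This gives the sensing bound.

*Suppose $U(\omega)>0$.* Then $s_1\ge s(a,\omega)>k$. Since $s^-(\omega)\le s_1$ and $\mu\le G$, Lemma 1(b) gives

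$$s^+(\omega)-k\le s_1+k\Big(\frac G{\omega r}-1\Big)\le\frac{s_1G}{\omega r}.$$

Using $G\ge\omega r$ once more,

$$U(\omega)-U(\mathcal T\omega)\le\delta(\omega-\omega_o)\frac{s_1G}{\omega r}\le s_1\delta(G/r-\omega_o).$$

With (10), this is the waiting bound. Since sensing is optimal at $\omega$ and $\mathcal T\omega<\omega$, (2) gives $\mathbb EU(\omega')-U(\omega)\ge h+\mu-\omega r$. This yields the sensing bound.

(c) As in Section III-B, $V$ is constant on $[a,\omega]$. Hence $A(\omega)=0$ and (9) give $\mu=2\omega r+\gamma\omega U(p)$.

(d) Write $D=D(\omega)$. We have $p-\omega_o=\rho(1-\omega_o)$, $s(\omega_o,p)\ge s^+(\omega)\ge\sigma+D$, and $h(p-\omega_o)/b=\rho\omega_o\sigma$. By (9),

$$\mathbb EQ(\omega')\ge\gamma\rho\omega\,[\sigma+(1-\omega_o)D]-\omega r .$$

This proves the first claim. If $A(\omega)=0$, then $\mu\le\omega r+\gamma\rho\omega D$, so it remains to show that

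$$\omega_o\gamma\rho D\le3r+\tfrac12\gamma\rho\sigma .$$

For $\omega\ge\omega_o/3$, this follows from Lemma 1(b). For $\omega<\omega_o/3$, Lemma 1(c) with $y=\omega_o/3$ bounds the left side by $3\mu+\frac32\gamma h+\frac12\gamma\rho\sigma\omega_o$. Now use $\mu+h\le r$. ∎

### D. Paying for Preemption

Run Whittle's index policy, and fix $\lambda>0$. Let $I(t)$ be the sensed set, $W_i(t)$ the index of channel $i$, and

$$X(t)=\max_{i\notin I(t)}W_i(t).$$

Call slot $t$ *busy* if $X(t)>\lambda$, and *quiet* otherwise.

For the analysis, each channel carries a price $\mu_i$ and a solution at that price. Let $Q_i(t)$ be the resulting potential at its belief at the start of slot $t$. Call the channel *open* if $Q_i(t)>0$. In slot 1 every channel carries the zero solution, with $Q\equiv0$.

The price and solution are *reset* exactly when a channel that is not open is sensed:

- In a busy slot, set $\mu_i=W_i(t)$, and take a solution whose advantage vanishes at the current belief.
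- In a quiet slot, set $\mu_i=\lambda$, and take any solution at $\lambda$. If $\lambda\ge r_i$, take the zero solution.

At a reset in slot $t$, we have $\mu_i\ge\max\{\lambda,X(t)\}$.

In a busy slot, after the resets, every sensed channel *pays* $\mu_i$ and every open unsensed channel *receives* $W_i(t)-\mu_i$. There are no transfers in quiet slots.

**Lemma 4:** In every busy slot, the payments exceed the receipts by at least $M\lambda$.

*Proof:* Fix a busy slot $t$ and a level $x\in[\lambda,X(t))$. Let

$$\mathcal O_x=\{i\text{ open}:\ \mu_i\le x<W_i(t)\}.$$

We claim that $|\mathcal O_x|\le M$. Let $i\in\mathcal O_x$, and let $t_i<t$ be its last reset. Then $X(t_i)\le x$. By Lemma 3(a) and the reset rule, $i$ has been open throughout $(t_i,t]$.

Let $t_0$ be the last slot before $t$ with $X(t_0)\le x$. It does not depend on $i$, and $t_0\ge t_i$. Suppose $i\notin I(t_0)$. Then $t_0>t_i$, so $i$ is open in slot $t_0$, and $W_i(t_0)\le x$.

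Its belief exceeds $\omega_o^{(i)}$, so by Theorem 1 its index cannot increase while it is unsensed. It cannot be sensed while its index is at most $x$ and $X>x$. Hence $W_i(t)\le x$, a contradiction. Thus $\mathcal O_x\subseteq I(t_0)$, which proves the claim.

A channel reset in slot $t$ has $\mu_i>x$. So every sensed channel with $\mu_i\le x$ belongs to $\mathcal O_x$, and

$$|\mathcal O_x\setminus I(t)|\le|\{i\in I(t):\mu_i>x\}|.$$

Integrate over $x\in[\lambda,X(t))$. The left side gives the receipts. The right side gives at most $\sum_{i\in I(t)}(\mu_i-\lambda)$. ∎

Define the *gain* of channel $i$ in slot $t$ by

$$g_i(t)=\tfrac{11}2\,\omega_i(t)r_i\mathbf 1_{\{i\in I(t)\}}+\text{receipt}-\text{payment}+\mathbb E_tQ_i(t+1)-Q_i(t),$$

where $\mathbb E_t$ conditions on the past and the current decision. Lemma 3 and the bound $\delta\sigma\le r$ give

$$g\ \ge\ \begin{cases}0&\text{if the channel is not sensed},\\ \omega_or&\text{if it is sensed at }\omega\ge\omega_o,\\ h(\mu)\,\eta\omega/(2a)&\text{if it is sensed at }\omega<\omega_o.\end{cases} \tag{11}$$

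In the last case the channel is always reset, and $\mu$ is its new price. In the first case no receipt is needed in a quiet slot, since an open unsensed channel would have $W\le\lambda\le\mu$.

Choose horizons along which the expected average reward tends to $J_W$. Pass to a subsequence along which the expected fraction of busy slots tends to some $\theta$, and the expected average of each $g_i$ tends to some $\bar g_i$. The potentials telescope, so Lemma 4 yields

$$\tfrac{11}2J_W\ge M\lambda\theta+\sum_i\bar g_i. \tag{12}$$

### E. The Gain from Quiet Slots

It remains to show that the gains are large when most slots are quiet, however the busy slots are timed. The reason is that, by (5) and (6), an index cannot rise passively from $\lambda$ to far above $\lambda$ without a substantial change in belief.

**Lemma 5:** Every channel satisfies $\bar g\ge\frac1{32}h(800\lambda)\,(7-15\theta)^+$.

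*Proof:* Since $g\ge0$, we may assume $h_*:=h(800\lambda)>0$. Put $\sigma_*=h_*/a$. Lemma 2 gives $800\lambda<w$, and therefore $h(\lambda)\ge\frac78r\omega_o$.

*Case 1: $\lambda<ar/\eta$.* Every possible next belief is at least $a+(1-\eta)\omega$. From some deterministic time onward, the belief therefore exceeds both $\lambda/r$ and $a/(2\eta)$. Since $W(\omega)\ge\omega r$, the channel is then sensed in every quiet slot. By (11), it gains at least $h_*/4$ there. Hence $\bar g\ge h_*(1-\theta)/4$, which suffices.

*Case 2: $\lambda\ge ar/\eta$.* Let $u=\sqrt{\lambda a/(\eta r)}$. The case assumption and $800\lambda<w$ give

$$a\le a/\eta\le u<\omega_o/28,\qquad ur\le\lambda .$$

In particular $\delta<\eta/28$, so $\gamma p\ge\eta-\delta>27\eta/28$.

Suppose $W(\omega)\le\lambda$. Then $h(W(\omega))\ge\frac78r\omega_o$, so $\omega<\omega_o$ by Theorem 1. Inequality (5) gives $(\omega-a)^2\le\frac{128}{27}u^2$. Thus

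$$W(\omega)\le\lambda\ \Longrightarrow\ \omega\le3.2u. \tag{13}$$

Next suppose $\omega\le8.4u$, so that $\omega<0.3\omega_o$. Inequality (6), with $\gamma\le\eta$ and $\sigma\le r/\delta$, gives

$$W(\omega)\le\Big(16.8+\frac{2\cdot8.4\cdot17.8}{0.4}\Big)\lambda<800\lambda. \tag{14}$$

Let $F(\omega)=(\min\{\omega,\,8.4u-\omega\})^+$. A passive step changes $F$ by at least $-a$. If $\omega\le3.2u$, then $\mathcal T\omega\le4.2u$, and the change is $\delta(\omega_o-\omega)\ge7a/8$. Since $F$ is 1-Lipschitz and $0\le F(x)\le x$, a sensing step satisfies

$$\mathbb EF(\omega')\ge(1-\gamma\omega)F(\mathcal T\omega)-\gamma\omega(p-\mathcal T\omega)\ge F(\mathcal T\omega)-\eta\omega. \tag{15}$$

We claim that

$$\frac{4g(t)}{\sigma_*}+\mathbb E_tF(\omega(t+1))-F(\omega(t))\ \ge\ \begin{cases}7a/8&\text{in a quiet slot},\\-a&\text{in a busy slot}.\end{cases} \tag{16}$$

There are three possibilities.

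- *The channel is not sensed.* The bound for a busy slot is immediate. In a quiet slot $W(\omega)\le\lambda$, so (13) applies.
- *It is sensed at $\omega\le8.4u$.* By (14), its new price is at most $800\lambda$, so $4g/\sigma_*\ge2\eta\omega$. By (15), the left side of (16) is at least $\eta\omega+F(\mathcal T\omega)-F(\omega)$. This is at least $7a/8$ if $\omega\le3.2u$, and at least $3.2a-a$ otherwise.
- *It is sensed at $\omega>8.4u$.* Now $F(\omega)=0$, so the left side is at least $4g/\sigma_*\ge0$. In a quiet slot, (11) and $\eta\omega\ge a$ give $4g/\sigma_*\ge2a$.

Averaging (16) gives $4\bar g/\sigma_*\ge a(7-15\theta)/8$, as required. ∎

### F. Proofs of Theorem 2 and Corollary 1

Let $H=\sum_ih_i(800\lambda)$. By (12) and Lemma 5,

$$\tfrac{11}2J_W\ge M\lambda\theta+\frac H{32}(7-15\theta)^+\ge\min\Big\{\frac{7M\lambda}{15},\ \frac{7H}{32}\Big\}.$$

Take any $\lambda>165J_W/(14M)$. The first term in the minimum then exceeds the left side, so $H\le176J_W/7$. Apply (4) with $m=800\lambda$, and let $\lambda$ decrease to $165J_W/(14M)$. We obtain

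$$\bar J\le\Big(\frac{800\cdot165}{14}+\frac{176}7\Big)J_W\le10^4J_W .$$

This proves Theorem 2.

By Lemmas 1(a) and 2,

$$\tfrac78r\omega_o\mathbf 1_{\{w>800m\}}\le h(m)\le r\omega_o\mathbf 1_{\{w>m\}}.$$

Hence $\bar J\le\hat J\le800\bar J$, and Corollary 1 follows. ∎

## IV. AN EXAMPLE

The guarantee fails if the policy ignores sensing errors. For identical, positively correlated channels and $M=1$, the error-free index policy is a round robin: it stays on a channel while the channel is good, and otherwise moves to the next one [1], [18]. Suppose this policy is used with a missing ACK read as a bad state.

**Theorem 3:** For every fixed $\epsilon\in(0,1)$, the ratio of this policy's throughput to $J^*$ can be made arbitrarily small, using identical channels that satisfy (1).

*Proof:* Take $B=1$, $a=\delta^2$ and $b=\delta-\delta^2$, so that $\omega_o=\delta$. Choose $N\ge1/\delta$ with $\rho^N\le\delta$.

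After the first round, each visit starts at least $N$ slots after that channel was last sensed. Its true belief is then at most $2\delta$. A visit continues only after an ACK, so it earns at most $2\delta(\gamma+\gamma^2+\cdots)\le2\delta/\epsilon$ in expectation. Each visit takes at least one slot, so the throughput is at most $2\delta/\epsilon$.

On the other hand, $w\ge\gamma^2$ and $Nr\omega_o\ge\gamma$. Lemma 2 gives $\bar J\ge\gamma^2/800$. By Theorem 2, $J^*$ stays bounded away from zero as $\delta\to0$. ∎

## V. CONCLUSION

For irreducible, positively correlated channels observed through ACKs, Whittle's index policy earns a constant fraction of the optimal throughput, uniformly over all false alarm probabilities. The proof needs neither a formula for the index nor indexability.

We have not determined the best constant. The argument also does not cover discounted reward, negatively correlated channels, or observations other than ACKs.
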